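# The smallest sieve for differentially private threshold testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sieve-and-examine speeds up private causal graph discovery by screening each test statistic on a subsample and recomputing only the survivors. It remains private even if the time spent on each query is public. In this paper, we determine how little data a mechanism with this property can read. For $k$ queries with values in $[-1,1]$, $n$ records, a small margin $\gamma$ and a small error probability, the optimal number of evaluations per query is asymptotically
$$\frac{4}{\pi^2\gamma^2}\ln\frac{k}{\epsilon n}\quad\text{under pure privacy},\qquad \frac{4}{\pi^2\gamma^2}\ln\frac{k}{(\epsilon n)^2}\quad\text{under approximate privacy}.$$
If time is hidden, $O(1/\gamma^2)$ evaluations suffice, so timing privacy costs an unbounded factor. The optimal sieve raises false alarms deliberately and secretly audits its own leakage. When $\epsilon n=k^{o(1)}$, it is $\pi^2/2$ times smaller than any sieve that keeps false alarms rare.

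## 1 Introduction

Threshold testing is the task of scanning a stream of statistics for the first one that falls in a target range. It is the inner loop of Priv-PC, the private causal discovery algorithm of Wang, Pang and Song [19]. Their *sieve* evaluates every statistic on a subsample, and their *examine* step rechecks those that pass.

The privacy proof in [19] covers the decisions of the sieve as well as the final answers. It therefore protects against an observer who sees which queries took longer. In exchange, each false alarm consumes privacy budget. Wang et al. argue that this is affordable when the scores form two well-separated peaks, and they choose the subsample size by a numerical heuristic. We ask for the best possible size: *how many records per query must a threshold test read when its running times are public?*

**State-of-the-art.** The sparse vector technique [8] reads all $n$ records for each query. Subsampling reduces this to $O(\ln k/\gamma^2)$ [10, 19]. The known lower bound, proved in [10] for estimation and unrelated to privacy, is $\Omega(1/\gamma^2)$. We know of no earlier result that decides whether the logarithm is needed for private threshold testing.

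**Proposed solution.** We show that the logarithm is needed if running times are visible and unnecessary otherwise, and we find its coefficient. Our mechanism rests on two ideas.

First, false alarms need not be rare. They leak little if their probability hardly depends on the data. We build a test whose false alarm rate is a constant plus a nonnegative error of roughly $k^{-1/2}$.

Second, these errors cancel on typical transcripts, but pure privacy concerns every transcript. The sieve therefore recomputes a secret sample of past queries in the background, estimates its own likelihood ratio, and retires if the estimate becomes large.

**Limits of sieving.** The matching lower bound allows arbitrary hidden state and adaptive reads. Privacy forces the probability of a quick negative answer to be nearly constant over scores far from the target. Analytic continuation then forces it to be nearly the same at the target, which contradicts accuracy. The bound persists when all but a vanishing fraction of the scores sit at one distant peak.

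## 2 Preliminaries

This section collects the privacy tools we use and defines the cost of a threshold test.

### 2.1 Differential Privacy

Two datasets of $n$ records are neighbors if they differ in one record.

**Definition 1 (Differential privacy).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(\tilde D)\in S]+\delta$ for all neighbors $D,\tilde D$ and events $S$. We omit $\delta$ when it is zero.

We use three standard facts.

- **Sparse vector** [8, Theorem 3.23]. Suppose each score changes by at most $\Delta$ between neighbors. Add $\mathrm{Lap}(2\Delta)$ to the threshold once, add $\mathrm{Lap}(4\Delta)$ to each score, and halt when a noisy score reaches the noisy threshold. This mechanism, AboveThreshold, is $1$-private.
- **Subsampling** [1, Theorem 9]. An $\epsilon'$-private mechanism run on $n_0$ records drawn without replacement is $\ln(1+\frac{n_0}n(e^{\epsilon'}-1))$-private.
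- **Composition** [8, Section 3.5]. An adaptive composition of $q$ mechanisms, each $\epsilon_1$-private, is $q\epsilon_1$-private. It is also $(\epsilon_1\sqrt{2q\ln(1/\delta)}+q\epsilon_1(e^{\epsilon_1}-1),\delta)$-private.

### 2.2 Threshold Testing with Visible Time

A query $f$ maps records to $[-1,1]$, and $f(D)$ is its average over $D$. As in [10], queries are black boxes. A *probe* evaluates a query on one record of $D$. Probing a random record and rounding randomly gives a *coin*, that is, a $\pm1$ variable with mean $f(D)$.

**Definition 2 (Threshold test).** Fix an interval $I=[T,T']\subseteq[-1,1]$ and a margin $\gamma$. In round $i\le k$, the mechanism receives $f_i$ and may probe any query received so far. It then answers $\bot$, or answers $\top$ and halts. An *error* is an answer $\bot$ with $f_i(D)\in I$, or an answer $\top$ with $\operatorname{dist}(f_i(D),I)\ge\gamma$.

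The mechanism is *$\beta$-accurate* if, for every dataset and stream $f_1,\dots,f_k$, the probability of any error is at most $\beta$. Its *cost* is the worst-case expected number of probes, divided by $k$.

Fixed streams cover analysts who adapt to the answers, since every answer before the last is $\bot$.

**Definition 3 (Timing privacy).** The *view* lists the answer and the number of probes in each round. A threshold test is *$(\epsilon,\delta)$-timing-private* if its view is $(\epsilon,\delta)$-private, even when queries depend on the view so far.

This is the joint output/timing privacy of [2, 15], with time measured in probes. The locations of the probes remain secret, as subsampling requires.

## 3 The Optimal Private Sieve

We first state the main result. We then construct the sieve, show that it is optimal, and connect it to independence tests.

Throughout, $\beta\in(0,1)$ is fixed, $k\to\infty$, and
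$$\gamma\to0,\quad \gamma=k^{-o(1)},\quad \epsilon\le1,\quad \frac{\epsilon n\gamma^2}{\ln k}\to\infty,\quad T\to0,\quad T'-T\ge\gamma .$$
Only the lower bound uses the conditions on $T$ and $T'$. We treat two ranges of $\delta$ and set
$$s=\begin{cases}\epsilon n&\text{if }\delta=0,\\ (\epsilon n)^2&\text{if }\exp(-k^{o(1)})\le\delta\le\epsilon/k.\end{cases}$$
Write $\ln_+x=\max(\ln x,0)$.

**Theorem 1 (Optimal cost).** *The least cost of a $\beta$-accurate, $(\epsilon,\delta)$-timing-private threshold test is*
$$(1-\beta)\,\frac4{\pi^2}\cdot\frac{\ln_+(k/s)+o(\ln k)}{\gamma^2}.$$

In the proofs, $\eta\in(0,1/20)$ is a constant that we send to zero at the end. Constants in $O(\eta)$ are absolute. Other constants, including $C$, may depend on $\eta$ and $\beta$.

### 3.1 A Flat Test

The sieve applies the following test to each query. Put $c=\eta^3$.

**Theorem 2 (Flat test).** *Let $L$ be large enough and $\gamma$ small enough, in terms of $\eta$. For every interval $I\subseteq[-1,1]$ there is a test that uses a fixed number*
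$$m\le(1+O(\eta))\frac{8L}{\pi^2\gamma^2}$$
*of independent coins of mean $\mu$ and passes with probability $c+\Phi(\mu)$, where*

- *$\Phi(\mu)\ge0$ for all $\mu$;*
- *$\Phi(\mu)\ge1-4c$ for $\mu\in I$;*
- *$\Phi(\mu)\le e^{-L}$ when $\operatorname{dist}(\mu,I)\ge\gamma$.*

The proof is in Appendix A. The test replaces the nearly Gaussian sampling error by noise with a thinner tail. This takes a deconvolution with small negative values, and the baseline rate $c$ absorbs them.

### 3.2 Audited Sieve-and-examine Mechanism

**One segment.** Algorithm 1 handles $\ell\le k$ consecutive queries. Its parameters are
$$L=\tfrac12\ln\ell+\eta\ln k,\qquad n_0=\left\lceil\frac{4\ln k}{\eta^2\gamma^2}\right\rceil,\qquad B=\lceil1/c\rceil .$$
It uses Theorem 2 for the $\eta\gamma$-neighborhood of $I$ in $[-1,1]$, with margin $(1-6\eta)\gamma$. Given a subsample $D'$, call $f_i$ *far* if $\operatorname{dist}(f_i(D'),I)\ge(1-5\eta)\gamma$. Let $a_i\in\{0,1\}$ indicate that $f_i$ passes the sieve, and define
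$$x_i=\mathbf 1\{f_i\text{ is far}\}\;\Phi(f_i(D'))\,\frac{a_i-c}{c(1-c)}.$$
Then
$$|x_i|\le v:=e^{-L}/c,\qquad \ell v^2\to0.\tag{1}$$

> **Algorithm 1: Audited sieve-and-examine.**
>
> Draw $D'$, consisting of $n_0$ records of $D$, without replacement. Start *retired* with probability $c$, and *live* otherwise. Divide the rounds into blocks of length $B$, and draw a secret uniform round $U_b$ in each block $b$. Set $\hat S=0$. In round $i$:
>
> 1. **Sieve.** If live, obtain $a_i$ from the flat test on $m$ fresh coins of mean $f_i(D')$. If retired, make $m$ dummy probes and draw $a_i\sim\mathrm{Bernoulli}(c)$.
> 2. **Audit.** In block $b+1$, spend $\lceil n_0/B\rceil$ probes toward computing $f_{U_b}(D')$. Use dummy probes when there is nothing to compute. In the last round of block $b+1$, add $Bx_{U_b}$ to $\hat S$, and retire if $\hat S>1$.
> 3. **Examine.** If $a_i=0$, answer $\bot$. Otherwise compute $f_i(D')$ with $n_0$ probes, and retire if $f_i$ is not far. Give the score $-\operatorname{dist}(f_i(D'),I)$ to a single running copy of AboveThreshold, with $\Delta=2/n_0$ and threshold $-(1-3\eta)\gamma$, and return its answer.

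Round $i$ takes $m+\lceil n_0/B\rceil+a_in_0$ probes. The view therefore reveals exactly the bits $a_i$ and the answers.

**Theorem 3.** *For large $k$, Algorithm 1 is $\epsilon_1$-timing-private with $\epsilon_1=9n_0/(c^2n)$.*

*Proof Sketch.* Compare the bits $a_i$ with independent $\mathrm{Bernoulli}(c)$ bits. The chance of starting retired keeps the likelihood ratio above $c$, and the audit keeps it below $3/c$ on every transcript. The whole segment thus has constant privacy loss on $D'$, which subsampling reduces. Appendix B gives the full proof. ∎

**Result Utility.** The full mechanism runs independent copies of Algorithm 1 on consecutive segments of length $\ell$, stopping at the first $\top$. Appendix C proves the following.

**Theorem 4 (Error and cost bound).** *For large $k$, the full mechanism is $5c$-accurate and has cost at most $\frac4{\pi^2\gamma^2}(\ln\ell+O(\eta)\ln k)$.*

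**Choosing the segment length.** Our assumptions give $\epsilon/\epsilon_1\to\infty$ and $\epsilon/\epsilon_1=\epsilon n\,k^{-o(1)}$. By composition, the budget allows $q$ segments, where
$$q=\lfloor\epsilon/\epsilon_1\rfloor\ \text{ if }\delta=0,\qquad q=\max\left\{1,\left\lfloor\frac{\epsilon^2}{8\epsilon_1^2\ln(1/\delta)}\right\rfloor\right\}\ \text{ otherwise}.$$
In both cases $\ell=\lceil k/q\rceil$ satisfies $\ln\ell\le\ln_+(k/s)+o(\ln k)$.

Finally, take $\eta$ small enough that $5c<\beta$. With probability $\beta-5c$, answer $\bot$ throughout without probing. This preserves privacy, gives $\beta$-accuracy, and multiplies the cost by $1-\beta+5c$. Letting $\eta\to0$ proves the upper bound in Theorem 1.

### 3.3 Lower Bound

**Theorem 5 (Lower bound).** *Let $1\le K\le k$. There are a dataset and a random non-adaptive stream on which every $\beta$-accurate, $(\epsilon,\delta)$-timing-private test makes at least*
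$$k(1-\beta)\,\frac4{\pi^2}\cdot\frac{\ln_+(K/s)-o(\ln k)}{\gamma^2}$$
*probes in expectation. Apart from an expected $K$ queries, each query in the stream takes independent $\pm1$ values of mean $-1/2$ on the records.*

The proof is in Appendix D. Taking $K=k$ completes Theorem 1.

Smaller values of $K$ show the limits of the two-peak heuristic. Once $s\,k^{\Omega(1)}$ scores may lie between the peak and the target, the cost is $\Omega(\ln k/\gamma^2)$, however small a fraction of the stream they form.

### 3.4 Independence Tests

Signed Kendall's $\tau$ averages the kernel $\operatorname{sign}(a-a')\operatorname{sign}(b-b')$ over pairs of records. Multiplying the kernel by the indicator that the conditioning variables agree gives a pooled conditional statistic. An independence verdict corresponds to a target interval centered at zero.

Our upper bound covers both statistics, with one kernel evaluation counted as a probe. Let $D'$ consist of $n_0$ disjoint random pairs, and apply the subsampling bound to their $2n_0$ records. Exchanging two records alters at most two pairs. Azuma's inequality therefore replaces Hoeffding's in Appendix C, once $n_0$ is enlarged by a constant factor. Repeated edge deletions are handled by restarting and composing, with a public cap on their number.

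The statistic in [19] takes absolute values within blocks. It is not an average of a kernel, and our result does not cover it.

## 4 Evaluation

Our evaluation is analytical and addresses two questions. 1) How much do deliberate false alarms save? 2) How much of the cost is due to visible time?

### 4.1 False Alarms

Suppose $\epsilon n=k^{o(1)}$. A sieve that pays for each false alarm can then afford only $k^{o(1)}$ of them.

For $m$ coins of mean $T$, the log-likelihood ratio against mean $T-\gamma$ has expectation $(1+o(1))m\gamma^2/2$ and variance $O(m\gamma^2)$. A test that passes mean $T$ with constant probability therefore passes mean $T-\gamma$ with probability at least $\exp(-(1+o(1))m\gamma^2/2-O(1+\gamma\sqrt m))$. So a sieve with $k^{o(1)}$ false alarms needs $m\ge(2-o(1))\ln k/\gamma^2$. Ours is smaller by a factor of $\pi^2/2\approx4.93$.

### 4.2 Running Time

**Theorem 6 (Hidden time).** *There is a $\beta$-accurate threshold test of cost $O(1/\gamma^2)$ whose answers are $\epsilon$-private.*

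The proof is in Appendix E. Table 1 collects the comparison.

**Table 1.** Leading-order cost for $\epsilon n=k^{o(1)}$, omitting factors of $1-\beta$.

| Mechanism | Timing-private | Probes per query |
|---|---|---|
| Sparse vector on the full dataset | yes | $n$ |
| Sieve that pays for each false alarm, as in [19] | yes | at least $2\ln k/\gamma^2$ |
| Audited sieve (optimal) | yes | $(4/\pi^2)\ln k/\gamma^2$ |
| Sequential test of Theorem 6 | no | $O(1/\gamma^2)$ |

## 5 Related Work

The closest work lies in two areas: fast private mechanisms and side channels.

Sieve-and-examine is due to Wang et al. [19], and we keep its two stages and its secret subsample. Fish et al. [10] used subsampling to accelerate adaptive statistical queries. Blocki et al. [4] used fingerprinting to show that output privacy can rule out sublinear time. In our problem output privacy has only constant overhead, and the loss comes from timing.

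Haeberlen et al. [11] demonstrated timing attacks on private systems. Ben Dov et al. [2] and Ratliff and Vadhan [15] developed definitions and defenses. Persiano and Yeo [14] proved a logarithmic lower bound for differentially private RAM, where the observer sees addresses. Our observer sees only counts.

Several ingredients are borrowed. The lower bound uses the information bound for pure privacy [13] and the fingerprinting method [6, 9]. The audit resembles a privacy filter [16], except that it must estimate the loss from a secret sample. Its aim, square-root accumulation under pure privacy, was achieved for randomized response by Bun et al. [5], whose mechanism knows its input exactly. Lemma 1 is an entire-function analogue of Totik's fast decreasing polynomials [17] and uses the classical discretization of a zero density [12]. The flat test uses the Poisson estimator [3]. Theorem 6 combines sequential testing [18] with the hidden pass probability of Cohen et al. [7].

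## 6 Conclusion & Future Work

We determined the leading-order cost of timing-private threshold testing under pure and approximate privacy. Keeping running times private costs a logarithmic factor, and the optimal sieve attains this cost by making false alarms uninformative.

The result is asymptotic and counts only probes. We have not optimized its lower-order terms, bounded the arithmetic needed by the flat test, or run experiments. The exact cost for a fixed or polynomially small margin remains open. Our lower bound also treats queries as black boxes, so the shared structure of the tests in the PC algorithm might permit further savings.

## Potential Broader Impact

Stopping early on obviously dependent pairs is a tempting optimization. Theorem 5 shows that it can break privacy when response times are observable. A deployment of our mechanism would also need constant-time query evaluation and hidden memory accesses.

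## A Proof for the Flat Test

We construct a fast decreasing entire function, turn it into a noise distribution, and simulate that noise from coins. Write $\psi(x)=\min(x^2,1)$.

**Lemma 1.** *There are $\kappa>0$ and an even entire function $E$, real and integrable on $\mathbb R$, of exponential type at most $(4/\pi+\eta)\kappa$, such that $E(0)=1$ and $|E(x)|\le e^{-\kappa\psi(x)}$ for real $x$.*

*Proof.* For real $t$ and $\operatorname{Im}z>0$, let
$$w(t)=\frac{2t}{\pi^2}\ln\left|\frac{t+1}{t-1}\right|\ge0,\qquad G(z)=-\frac{2\mathrm iz}{\pi}\operatorname{Log}\frac{z+1}{z-1}.$$
The boundary values of $G$ are $-\psi'-\mathrm i\pi w$. The function $G+4\mathrm i/\pi$ has only logarithmic singularities and is $O(|z|^{-2})$ at infinity. It thus belongs to $H^2$ and is the Cauchy integral of its imaginary part. Since $\int_0^\infty 2z(z^2-t^2)^{-1}dt=-\mathrm i\pi$, this gives $G(z)=\int_0^\infty 2z(z^2-t^2)^{-1}w(t)\,dt$. Hence
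$$W(z):=\int_0^\infty\ln\left|1-\frac{z^2}{t^2}\right|w(t)\,dt=\operatorname{Re}\int_0^zG .$$
In particular,
$$W(\mathrm iy)=\frac4\pi\int_0^yt\arctan(1/t)\,dt\le\frac{4y}\pi .$$
Dividing the equality by $y^2$ and letting $y\to0$ gives $\int_0^\infty w(t)t^{-2}dt=1$. Also $|G(x+\mathrm iy)|\le C(1+\ln_+(1/y))$, so for large $N$,
$$W(x+\mathrm i/N)\le-\psi(x)+C(\ln N)/N.\tag{2}$$

Define $t_j$ by $N\int_0^{t_j}w=j$, and let $P(z)=\prod_{j\ge1}(1-z^2/t_j^2)$. Since $\ln(1+|z|^2/t^2)$ decreases in $t$, we have $\ln|P(z)|\le NW(\mathrm i|z|)$. So $P$ is entire of type at most $4N/\pi$. Since $w(t)\sim4t^2/\pi^2$ at zero, $t_1\asymp N^{-1/3}$.

For $|x|\le t_1$,
$$\ln|P(x)|\le-x^2\sum_jt_j^{-2}\le-Nx^2\int_{t_1}^\infty\frac{w(t)}{t^2}dt=-(1-o(1))Nx^2.$$

For $|x|\ge t_1$, put $z=x+\mathrm i/N$ and $\lambda(t)=\ln|1-z^2/t^2|$. The function $e^{2\lambda}$ is a convex quadratic in $t^{-2}$. So $\lambda$ either decreases throughout, or decreases and then increases to $0$. In the second case its minimum is $\ln|\sin(2\arg z)|\ge-\ln(1+N|x|)$. Each interval $[t_{j-1},t_j]$ has mass one under $Nw$. Therefore $\sum_j\lambda(t_j)-NW(z)$ is at most the positive variation of $\lambda$, which is at most $\ln(1+N|x|)$. The zeros of $P$ are real, so (2) gives
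$$|P(x)|\le|P(z)|\le(1+N|x|)N^Ce^{-N\psi(x)}.$$

Let $E(z)=P(z)(\sin z/z)^3$. It is integrable on $\mathbb R$ and has type at most $4N/\pi+3$. For $|x|\ge t_1$ we have $N\psi(x)=\Omega(N^{1/3})$, which absorbs the powers of $N$. Thus $|E|\le e^{-\kappa\psi}$ on $\mathbb R$ with $\kappa=(1-o(1))N$. Fix $N$ large. ∎

**Lemma 2.** *For integers $r\ge2$, put $\omega=\sqrt{\kappa r}$. There are a constant $b\ge1$ and random variables $X_r$, with characteristic functions $\chi_r$, such that:*

1. *$\mathbb P[|X_r|\ge(4/\pi+\eta)\omega]\le C\omega e^{-2\omega^2}$;*
2. *$\chi_r$ vanishes outside $[-2\omega,2\omega]$, $|\chi_r(u)|\le Ce^{-u^2/2}$, and $|1-\chi_r(u)|\le C|u|$;*
3. *$\chi_r(u)\to e^{-bu^2/2}$ as $r\to\infty$.*

*Proof.* Let $p_r(u)=E(u/\omega)^r\mathbf 1\{|u|\le\omega\}$. Then $|p_r(u)|\le e^{-u^2}$, and $p_r(u)\to e^{-bu^2}$ with $b=-E''(0)/(2\kappa)\ge1$. In particular $\|p_r\|_2$ is bounded below. The inverse Fourier transform of $p_r$ is real. Let $X_r$ have density proportional to its square, so that
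$$\chi_r(u)=\|p_r\|_2^{-2}\int p_r(t)p_r(t-u)\,dt .$$
This gives the support, the Gaussian bound and the limit.

On $(-\omega,\omega)$ we have $|p_r'(u)|\le C|u|e^{-u^2/2}$. So $p_r$ has uniformly bounded total variation, and $|1-\chi_r(u)|\le C\|p_r-p_r(\cdot-u)\|_1\le C|u|$.

By the Paley–Wiener theorem, the inverse transform of the untruncated function $E(u/\omega)^r$ vanishes beyond distance $(4/\pi+\eta)\omega$ from zero. By Plancherel's theorem, the probability in part 1 is therefore at most
$$\|p_r\|_2^{-2}\int_{|u|>\omega}E(u/\omega)^{2r}du\le C\omega e^{-\kappa(2r-1)}\|E\|_1.\qquad∎$$

*Proof of Theorem 2.* Take the least $r$ with $2\omega^2\ge(1+\eta)L$, and set
$$\sigma=\frac{(1-\eta)\gamma}{(4/\pi+\eta)\omega},\qquad m_0=\frac{1+3\eta}{\sigma^2},\qquad m=\lceil(1+\eta)m_0\rceil .$$
This $m$ satisfies the stated bound. Let $J$ be the $\eta\gamma$-neighborhood of $I$ in $\mathbb R$, and let $\Phi_0(\mu)=\mathbb P[\mu+\sigma X_r\in J]$. By Lemma 2, $\Phi_0\le e^{-L}/2$ at distance at least $\gamma$ from $I$. Also $\Phi_0\to1$ uniformly on $I$ as $L\to\infty$, because the $X_r$ are tight and $\gamma/\sigma\to\infty$.

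*An unbiased estimate of $\Phi_0$.* Draw $\nu\sim\mathrm{Poisson}(m_0)$. For coins $Y_1,Y_2,\dots$ define
$$\varphi=\frac1{2\pi}\int\hat J(\xi)\,\chi_r(\sigma\xi)\prod_{l\le\nu}\left(1+\frac{\mathrm i\xi Y_l}{m_0}\right)d\xi,\qquad \hat J(\xi)=\int_Je^{-\mathrm i\xi x}dx.$$
This is real by conjugate symmetry. The product has expectation $e^{\mathrm i\xi\mu}$, so $\mathbb E\varphi=\Phi_0(\mu)$ by Fourier inversion.

*The estimate nearly lies in $[0,1]$.* Suppose $\nu\le m$. Put
$$u=\sigma\xi,\qquad \bar Y=\frac1{m_0}\sum_{l\le\nu}Y_l,\qquad \rho=\frac{\nu}{(\sigma m_0)^2}\le\rho_0:=\frac{1+2\eta}{1+3\eta}<1 .$$
For real $t$, the quantity $\operatorname{Log}(1+\mathrm it)-\mathrm it-t^2/2$ has nonpositive real part and modulus at most $|t|^3/3$. So the product equals $\exp(\mathrm i\xi\bar Y+\rho u^2/2+R)$, where $\operatorname{Re}R\le0$ and $|R|\le|u|^3/\sqrt{m_0}$.

Replacing $\chi_r(u)e^R$ by $e^{-bu^2/2}$ turns $\varphi$ into the probability that a Gaussian with mean $\bar Y$ and variance $(b-\rho)\sigma^2$ lies in $J$. As $|\hat J(\xi)|\le2/|\xi|$, the replacement changes $\varphi$ by at most
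$$\frac1\pi\int e^{\rho_0u^2/2}\left(|\chi_r(u)-e^{-bu^2/2}|+\frac{|\chi_r(u)||u|^3}{\sqrt{m_0}}\right)\frac{du}{|u|}.$$
This tends to zero by Lemma 2 and dominated convergence. Hence, for large $L$, $\varphi\in[-c/2,1+c/2]$ whenever $\nu\le m$.

*Truncation.* On the support of the integrand, the product has modulus at most $e^{2\omega^2\nu/m_0}$. Thus $|\varphi|\le C\sqrt{m_0}\,e^{2\omega^2\nu/m_0}$. Cauchy–Schwarz and the Poisson tail bound give
$$\mathbb E\big[|\varphi|\mathbf 1\{\nu>m\}\big]\le C\sqrt{m_0}\,e^{O(\omega^2)-\Omega(m_0)}\le e^{-2L}$$
for small $\gamma$, since $m_0\asymp\omega^2/\gamma^2$.

The test draws $m$ coins and passes with probability
$$c+e^{-2L}+(1-3c)\,\varphi\,\mathbf 1\{\nu\le m\}\in[0,1].$$
Its function $\Phi$ satisfies $0\le\Phi-(1-3c)\Phi_0\le2e^{-2L}$, and all three claims follow. ∎

## B Proof for Privacy

*Proof of Theorem 3.* Fix $D'$, a deterministic analyst, and a view with bits $a=(a_1,\dots,a_j)$. These determine the queries and the numbers $x_i$.

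Let $Q(a)$ be the probability of $a$ under independent $\mathrm{Bernoulli}(c)$ draws. The noise of AboveThreshold is independent of the sieve. So the probability of the view is $Q(a)R(a)$ times the probability that AboveThreshold gives the recorded answers on the passed queries, where
$$R(a)=c+(1-c)\,\mathbb E_U\prod_{i\le j\text{ live}}r_i,\qquad r_i=1+\Phi(f_i(D'))\frac{a_i-c}{c(1-c)}.$$
The product runs over the rounds that begin live, given a live start and the audit positions $U$.

There are three kinds of factor.

- If $f_i$ is far, then $r_i=1+x_i\le e^{x_i}$.
- If $f_i$ is not far and $a_i=0$, then $r_i\le1=e^{x_i}$, because $\Phi\ge0$.
- If $f_i$ is not far and $a_i=1$, then $r_i\le1/c$ and the sieve retires.

Let $j_1$ be the first round of the third kind, or $j$ if there is none. It does not depend on $U$. For $b\le b_1:=\lfloor j_1/B\rfloor$, put
$$S_b=\sum_{i\le Bb}x_i,\qquad \hat S_b=\sum_{b'\le b}Bx_{U_{b'}}.$$
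Let $\tau$ be the first $b$ with $\hat S_b>1$, or $b_1$ if there is none. The live rounds form an initial segment of length between $B\tau$ and $B(\tau+1)$. Moreover $\hat S_\tau\le1+Bv$. Hence
$$\prod_{i\text{ live}}r_i\le c^{-1}e^{S_\tau+Bv}\le c^{-1}e^{1+2Bv}\,e^{S_\tau-\hat S_\tau}.$$

Over the choice of $U$, the process $S_b-\hat S_b$ has independent mean-zero increments, each confined to an interval of length $2Bv$. Hoeffding's lemma and optional stopping give $\mathbb E_Ue^{S_\tau-\hat S_\tau}\le e^{\ell Bv^2/2}$. By (1), for large $k$,
$$c\le R(a)\le3/c$$
for every $D'$ and every view.

AboveThreshold is $1$-private, so the view is $\ln(3e/c^2)$-private as a function of $D'$. Subsampling gives privacy loss at most $3en_0/(c^2n)\le\epsilon_1$. ∎

## C Proof for Error and Cost Bound

*Proof of Theorem 4.* Fix the dataset and the stream. Hoeffding's inequality for sampling without replacement gives $\mathbb P[|f_i(D')-f_i(D)|>\eta\gamma]\le2/k^2$. Each of the at most $2k$ Laplace variables exceeds $\eta\gamma/2$ in modulus with probability at most $e^{-\eta\gamma n_0/16}=o(1/k)$.

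With probability $1-o(1)$, none of these deviations occurs. Then no query with $\operatorname{dist}(f_i(D),I)\ge\gamma$ receives $\top$, and every passed query that is not far receives $\top$.

It remains to consider the first query with $f_i(D)\in I$. Outside the exceptional event, it can receive $\bot$ in only three ways.

1. Its segment starts retired. This has probability $c$.
2. The flat test rejects it. This has probability at most $3c$.
3. The audit retires its segment. Condition on $D'$ and $U$. Given the past, $x_i$ has mean in $[0,v^2]$ and modulus at most $v$. So $\hat S$ is a drift of total size at most $\ell v^2$ plus a martingale of variance at most $\ell Bv^2$. By (1) and Doob's maximal inequality, it exceeds $1$ with probability $o(1)$.

The total error probability is at most $4c+o(1)\le5c$.

A far query passes with probability at most $2c$. Outside the exceptional event, at most one other query passes. The cost is therefore at most
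$$m+\lceil n_0/B\rceil+(2c+o(1))n_0\le\frac{4\ln\ell}{\pi^2\gamma^2}+O(\eta)\frac{\ln k}{\gamma^2}.\qquad∎$$

## D Proof for Lower Bound

We first show that a test on few coins cannot rise quickly after being flat. Call $g$ a *$t$-coin function* if
$$g(\theta)=\sum_{y\in\{\pm1\}^t}b_y\prod_{l\le t}\frac{1+y_l\sin\theta}2,\qquad b_y\in[0,1].$$
These are the acceptance probabilities of procedures that read at most $t$ coins of mean $\sin\theta$. Since $|1\pm\sin(x+\mathrm iy)|=\cosh y\pm\sin x$,
$$|g(x+\mathrm iy)|\le\cosh^ty\le e^{ty^2/2}.\tag{3}$$

**Lemma 3.** *Let $g$ be a $t$-coin function, $\bar g\in[0,1]$, $d>0$ and $L\ge0$. If $\int_{\theta_0-d/\eta}^{\theta_0}|g-\bar g|\le de^{-L}$, then*
$$\ln|g(\theta_0+d)-\bar g|\le C+\frac{2\eta}\pi\left(\frac{\pi^2td^2}{8(1-2\eta)^2}-(1-3\eta)L\right).$$

*Proof.* On $\operatorname{Re}z>0$ define
$$\zeta(z)=\int_0^1\frac{x^2}{z^2+x^2}dx=1-z\arctan(1/z).$$
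Its imaginary part is bounded. Indeed, $\zeta\to0$ at infinity, and the logarithmic singularities at $\pm\mathrm i$ enter $\operatorname{Im}\zeta$ multiplied by $\operatorname{Re}z$. On the boundary,
$$\operatorname{Im}\zeta(\mathrm iy)=-\frac{\pi y}2\ \text{ for }|y|<1,\qquad \zeta(\mathrm iy)\in\left[-\frac1{3(y^2-1)},0\right]\ \text{ for }|y|>1.$$
Since $1-2\eta\le\zeta(\eta)\le1$, the number $r=d/\zeta(\eta)$ lies in $[d,d/(1-2\eta)]$.

By (3), $F(z)=g(\theta_0+r\zeta(z))-\bar g$ is bounded and analytic in the half-plane, and $F(\eta)=g(\theta_0+d)-\bar g$. The Poisson inequality gives
$$\ln|F(\eta)|\le\frac1\pi\int\frac{\eta}{\eta^2+y^2}\ln|F(\mathrm iy)|\,dy .$$
We split the integral into three ranges.

- For $|y|<1$, (3) gives $\ln|F(\mathrm iy)|\le\ln2+\pi^2tr^2y^2/8$. This range contributes at most $\ln2+\frac{2\eta}\pi\cdot\frac{\pi^2tr^2}8$.
- The range $1+\eta\le|y|\le1/\eta$ has Poisson mass at least $\frac{2\eta}\pi\int_{1+\eta}^{1/\eta}(\eta+y)^{-2}dy\ge\frac{2\eta}\pi(1-3\eta)$. On each half of it, $y\mapsto\theta_0+r\zeta(\mathrm iy)$ maps monotonically into $[\theta_0-d/\eta,\theta_0]$, with derivative at least $d/C$ in modulus. So the Poisson average of $|F|$ over this range is at most $Ce^{-L}$. By Jensen's inequality, the range contributes at most $C-\frac{2\eta}\pi(1-3\eta)L$.
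- Elsewhere $\zeta(\mathrm iy)$ is real, so $|F(\mathrm iy)|\le1$ and the contribution is nonpositive.

Adding the three contributions proves the lemma. ∎

*Proof of Theorem 5.* Put $L=\frac12\ln(K/s)-\eta\ln k$. We may assume $L\ge\eta\ln k$, since otherwise $\ln_+(K/s)\le4\eta\ln k$. Define
$$\theta_0=\arcsin(T-(1+\eta)\gamma),\qquad d=\arcsin(T+\eta\gamma)-\theta_0=(1+2\eta+o(1))\gamma,$$
$$\Theta=[-\pi/6,\theta_0],\qquad t=\left\lfloor(1-2\eta)^2(1-4\eta)\frac{8L}{\pi^2d^2}\right\rfloor .$$

*The stream.* Let $D=(1,\dots,n)$, and let $0$ be a further record on which all queries vanish. Independently for each $i$, draw $V_i\sim\mathrm{Bernoulli}(K/k)$. Let $\theta_i$ be uniform on $\Theta$ if $V_i=1$, and let $\theta_i=-\pi/6$ otherwise. Let $f_i(1),\dots,f_i(n)$ be independent coins of mean $\sin\theta_i$. Since $n\gamma^2/\ln k\to\infty$, with probability $1-o(1)$ every query has $f_i(D)\le T-\gamma$.

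Let $A_i$ indicate that round $i$ is reached and is answered $\bot$ with at most $t$ probes. Let the history $H_i$ consist of the view and all triples $(V,\theta,f)$ from earlier rounds. For the run on $D$, define
$$g_i(\theta)=\mathbb P[A_i=1\mid H_i]\quad\text{when $f_i$ is drawn with mean }\sin\theta.$$
Set $g_i=0$ on histories that are impossible under $D$.

Given $H_i$, the state of the mechanism is independent of $f_i$, and probes of old queries return known values. Each newly read value of $f_i$ is a fresh coin. Hence $g_i$ is a $t$-coin function. Let $\bar g_i$ be its average over $\Theta$, and let $e_i$ be the average of $|g_i-\bar g_i|$ over $\Theta$. We claim that
$$\frac1k\sum_i\mathbb Ee_i\le6\sqrt{s/K}.\tag{4}$$

*Pure privacy.* By group privacy, the probability of any view on $D$ is at most $e^{\epsilon n}$ times its probability on $(0,\dots,0)$. The latter does not depend on the stream. So the mutual information between stream and view is at most $\epsilon n$. The chain rule and Pinsker's inequality give
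$$\epsilon n\ge\sum_i\mathrm I(\theta_i;A_i\mid H_i,V_i)\ge\frac{2K}k\sum_i\mathbb Ee_i^2,$$
and (4) follows by Cauchy–Schwarz.

*Approximate privacy.* For each record $j$, let
$$Z_j=\sum_iV_i\operatorname{sign}(g_i'(\theta_i))\,A_i\,(f_i(j)-\sin\theta_i).$$
This is a fixed function of the stream and the view, and $|Z_j|\le2k$.

If record $j$ is replaced by $0$, the mechanism never sees the values $f_i(j)$. In that run the summands are martingale differences, so $Z_j$ has mean zero and second moment at most $K$. Apply privacy, for each fixed stream, to the positive and negative parts of $Z_j$. For the run on $D$ this gives
$$\mathbb EZ_j\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt K+4k\delta\le6\epsilon\sqrt K.$$

On the other hand, differentiating the product law of $f_i$ gives
$$\mathbb E\Big[A_i\sum_j(f_i(j)-\sin\theta_i)\ \Big|\ H_i,V_i,\theta_i\Big]=\cos\theta_i\;g_i'(\theta_i).$$
For large $k$ we have $\cos\theta\ge|\Theta|$ on $\Theta$. Also $\int_\Theta|g_i'|\ge e_i$. Therefore
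$$6\epsilon n\sqrt K\ge\sum_j\mathbb EZ_j\ge\frac Kk\sum_i\mathbb Ee_i,$$
which is (4).

*From flatness to cost.* Choose $i$ uniformly from $\{1,\dots,k\}$. By (4) and Markov's inequality, $e_i\le de^{-L}$ except with probability $O(k^{-\eta}/d)=o(1)$. On this event, Lemma 3 and the choice of $t$ give
$$|g_i(\theta_0+d)-\bar g_i|\le e^{C-2\eta^2L/\pi}=o(1).$$
Moreover $|g_i'|\le t=k^{o(1)}$, so $\sup_\Theta|g_i-\bar g_i|=O(\sqrt{te_i})=o(1)$. Consequently
$$\mathbb EA_i=\mathbb Eg_i(\theta_i)\le\mathbb Eg_i(\theta_0+d)+o(1).$$

Now modify the stream by drawing $f_i$ with mean $\sin(\theta_0+d)=T+\eta\gamma$. Then $f_i(D)\in I$ with probability $1-o(1)$. Halting before round $i$ and answering $\bot$ in round $i$ are disjoint events, and outside a set of probability $o(1)$ both are errors. Accuracy gives
$$\mathbb P[\text{halt before }i]+\mathbb Eg_i(\theta_0+d)\le\beta+o(1).$$

In the original stream, the mechanism halts exactly at the random round $i$ with probability at most $1/k$. So round $i$ is reached and takes more than $t$ probes with probability at least $1-\beta-o(1)$. Since $t\ge\frac4{\pi^2\gamma^2}(\ln(K/s)-O(\eta)\ln k)$, letting $\eta\to0$ proves the theorem. ∎

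## E Proof for Hidden Time

*Proof of Theorem 6.* In this proof put
$$c=\beta/3,\qquad M=\lceil1024\ln k/\gamma^2\rceil,\qquad h=2\ln(2/c)/\gamma.$$
We use coins of mean $f_i(D)/2$ and write $I'=I/2$. Draw a secret $p$ once, with $-\ln p$ exponentially distributed with mean $c$. Answer each query $\bot$ with probability $1-p$, and otherwise apply the following test.

1. With probability $1/\ln k$, go directly to step 3.
2. Draw up to $M$ coins, with partial sums $S_t$. Answer $\bot$ as soon as $\operatorname{dist}(S_t,tI')>t\gamma/4+h$.
3. Draw $M$ fresh coins. Answer $\top$ if their average is within $7\gamma/16$ of $I'$, and $\bot$ otherwise.

*Accuracy.* The average in step 3 deviates from its mean by $\gamma/16$ or more with probability at most $2/k^2$. If $f_i(D)\in I$, the maximal inequality for Hoeffding's supermartingale shows that step 2 rejects with probability at most $2e^{-\gamma h/2}=c$. Since $\mathbb E[1-p]\le c$, the total error probability is at most $2c+o(1)\le\beta$.

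*Cost.* Suppose $\operatorname{dist}(f_i(D)/2,I')\ge3\gamma/8$. For $t\ge16h/\gamma$, the query survives $t$ coins of step 2 with probability at most $e^{-t\gamma^2/512}$. Its expected cost, including step 3, is thus $O(1/\gamma^2)$.

Every other query receives $\top$ with probability at least $p/(2\ln k)$. Since $\mathbb E[1/p]\le2$, only $O(\ln k)$ such queries are reached in expectation. Together they cost $O(M\ln k)=o(k/\gamma^2)$.

*Privacy.* Let $\pi_i$ be the probability that the test answers $\top$ on $f_i$. Replacing a record changes the probability of each coin outcome by a factor of at most $1+2/n$. So it changes $\pi_i$ by a factor of at most $e^u$, where $u=4M/n$.

Given $p$, the mechanism halts in round $i$ with probability $p\pi_i\prod_{j<i}(1-p\pi_j)$, and never halts with probability $\prod_j(1-p\pi_j)$. Pass to a neighboring dataset and replace $p$ by $pe^{-u}$. No factor $1-p\pi_j$ decreases, and $p\pi_i$ decreases by a factor of at most $e^{2u}$. The shift of $-\ln p$ costs a factor $e^{u/c}$ in density. The answers are therefore $(2+1/c)u$-private, and $u=o(\epsilon)$. ∎
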